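# A sharp step-length threshold for regularized forward–backward splitting with a hemicontinuous monotone operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan and Song state that, for a hemicontinuous monotone operator $A$ on a Hilbert space, the regularized forward–backward method converges to the minimum like-norm solution of a mixed variational inequality whenever the forward steps $\beta_nA(x_n)$ stay bounded. We determine how long these steps may be. Let $\rho(A)$ be the supremum of the radii of the balls on which $A$ is bounded, and let $s_n$ be the relaxation parameters. Under their parameter conditions, and for a strongly convex outer function with Lipschitz gradient, we prove strong convergence when
$$\limsup_{n\to\infty}\frac{\beta_n\|A(x_n)\|}{2-s_n}<2\rho(A).$$
This bound is sharp. In every infinite-dimensional Hilbert space and for all admissible parameters, there is a smooth convex minimization problem over a cone for which equality holds and $\|x_n\|\to\infty$. Moreover, bounded forward steps guarantee convergence for all problems and all admissible parameters with a given $A$ if and only if $A$ is bounded on bounded sets.

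**Mathematics Subject Classification:** 47H05; 47J25; 49J40; 90C25

**Keywords:** Mixed variational inequality; Forward–backward splitting; Iterative regularization; Radius of boundedness; Sharp threshold

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. The mixed variational inequality asks for a point $p\in H$ with
$$f(x)-f(p)+\langle A(p),x-p\rangle\ge0,\qquad\forall x\in H.\tag{MVI}$$
Its *minimum like-norm solution* $\bar x$ is the minimizer of an outer function $\omega$ over the solution set Sol(MVI). Our standing assumptions are these.

- The function $f:H\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous.
- The operator $A:H\to H$ is monotone and hemicontinuous, and $\mathrm{Sol(MVI)}\neq\emptyset$.
- The function $\omega:H\to\mathbb R$ is strongly convex with parameter $t>0$ and has an $L_\omega$-Lipschitz gradient.

To compute $\bar x$, Guan and Song [11] proposed the iteration
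$$x_{n+1}=(1-s_n)x_n+s_n\operatorname{prox}_f^{\beta_n}\big(x_n-\alpha_n\nabla\omega(x_n)-\beta_nA(x_n)\big).\tag{1}$$
We call $\beta_nA(x_n)$ the *forward step*.

Iterations of this type go back to Bruck [6], who assumed bounded iterates and operator values, and to Bakushinskii and Polyak [3], who assumed linear growth of the operator. In [16], Xu and Xu allowed general regularizers. In [17], Zhou, Zhou and Wang treated hemicontinuous operators under boundedness or growth hypotheses. Chidume and Djitté [8] considered equations with operators that are bounded on bounded sets, using sufficiently small step sizes. For an unregularized method, Lassonde and Nagesseur [12] obtained weak convergence of averages when the operator values are $O(\beta_n^{-1/3})$. Other approaches modify the scheme or normalize its steps [1, 13], and recent rate estimates such as [7] concern Lipschitz operators. In the convergence results for iterative regularization of non-Lipschitz operators that we know, the forward steps tend to zero.

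The exception is [11, Theorem 3.2]. It asserts that $x_n\to\bar x$ if $\{\beta_nA(x_n)\}$ is merely bounded. (Its other boundedness hypothesis always holds; see Remark 3.1.) The proof, which also uses the Lipschitz continuity of $\nabla\omega$, treats a term of size $\beta_n^2\|A(x_n)\|^2/\alpha_n$ as negligible. This requires forward steps of length $o(\sqrt{\alpha_n})$, so the argument leaves open whether steps of nonvanishing length can be allowed.

We answer this question in terms of the radius of boundedness $\rho(A)\in(0,\infty]$ (Definition 2.1). For admissible parameters (Definition 3.1), we prove the following.

1. The iteration (1) converges strongly to $\bar x$ if
$$\limsup_{n\to\infty}\frac{\beta_n\|A(x_n)\|}{2-s_n}<2\rho(A)\tag{2}$$
(Theorem 3.1).

2. If $\dim H=\infty$, then for every finite value of $\rho(A)$ and all admissible parameters there is an example with equality in (2) and $\|x_n\|\to\infty$ (Theorem 3.2). In it, $A$ is the gradient of a $C^\infty$ convex function.

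3. Failure occurs for *every* operator with $\rho(A)<\infty$, provided $\limsup s_n<1$. For a suitable smooth strongly convex $f$ and a sufficiently late starting index, the forward steps are bounded and the iterates converge weakly to an arbitrarily prescribed point (Theorem 3.3).

Thus [11, Theorem 3.2] is valid for an operator $A$ exactly when $A$ is bounded on bounded sets. In particular, it is true in finite dimensions and false in infinite dimensions. Section 4 gives the exact range of constant clipping levels that guarantee convergence for a given radius of boundedness. Section 5 shows that, even for $H=\mathbb R$, no unbounded growth of the forward steps can be allowed in general.

## 2 Mathematical toolbox

We write $B(y,r)$ for the closed ball and $\rightharpoonup$ for weak convergence. Hemicontinuity of $A$ means that $\tau\mapsto\langle A(x+\tau y),z\rangle$ is continuous for all $x,y,z\in H$. The proximity operator is characterized by
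$$z=\operatorname{prox}_f^\beta(x)\iff x-z\in\beta\,\partial f(z).$$
We use the following standard facts [4]. The operator $\partial f+A$ is maximal monotone, and its zero set is Sol(MVI). The graph of a maximal monotone operator is sequentially weak–strong closed. A maximal monotone operator that is strongly monotone has exactly one zero.

**Definition 2.1** The *radius of boundedness* of $A$ is
$$\rho(A)=\sup\{r>0: A\text{ is bounded on }B(0,r)\}.$$

An everywhere defined monotone operator is locally bounded [15], so $\rho(A)>0$. We have $\rho(A)=\infty$ exactly when $A$ is bounded on bounded sets, which is always the case if $\dim H<\infty$.

Part (i) of the next lemma is a classical estimate; see, e.g., [2].

**Lemma 2.1**

(i) *If $\|A(\cdot)\|\le M$ on $B(y,r)$, then*
$$\langle A(x),x-y\rangle\ge r\|A(x)\|-M(\|x-y\|+r),\qquad\forall x\in H.\tag{3}$$

(ii) *Whatever the center, $A$ is bounded on every ball of radius less than $\rho(A)$ and unbounded on every ball of radius greater than $\rho(A)$.*

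*Proof* (i) For $\|u\|\le1$, monotonicity gives
$$\langle A(x),x-y-ru\rangle\ge\langle A(y+ru),x-y-ru\rangle\ge-M(\|x-y\|+r).$$
Choose $u$ with $\langle A(x),u\rangle=\|A(x)\|$.

(ii) It suffices to show that boundedness on $B(y,r)$ implies boundedness on $B(y',r')$ for all $y'\in H$ and $0<r'<r$. Take $\lambda\in(r'/r,1)$ and write $y'=\lambda y+(1-\lambda)y''$. Combine (3) with $\langle A(x),x-y''\rangle\ge\langle A(y''),x-y''\rangle$. For $x\in B(y',r')$ this gives
$$r'\|A(x)\|\ge\langle A(x),x-y'\rangle\ge\lambda r\|A(x)\|-M',$$
with $M'$ independent of $x$. Since $\lambda r>r'$, the claim follows. $\square$

**Lemma 2.2** *Let $z=\operatorname{prox}_f^\beta(x-u)$, $y=\operatorname{prox}_f^\beta(y-u')$ and $s\in(0,1]$. Put $a=x-y$ and $b=u-u'$. Then*
$$\|(1-s)x+sz-y\|^2\le\|a\|^2-2s\langle b,a\rangle+\frac{s}{2-s}\|b\|^2.\tag{4}$$

*Proof* Let $h=x-z$. Monotonicity of $\partial f$ gives $\langle h-b,a-h\rangle\ge0$. Hence
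$$\|a-sh\|^2\le\|a\|^2-2s\langle b,a\rangle+s\big(2\langle b,h\rangle-(2-s)\|h\|^2\big).$$
The last bracket is at most $\|b\|^2/(2-s)$. $\square$

The factor $2-s$ is familiar from the step-size range of the relaxed forward–backward method for cocoercive operators [10].

**Lemma 2.3** (see [11, Lemma 2.2]) *Let $\xi_n\ge0$ and $\nu_n\in(0,1)$, with $\sum\nu_n=\infty$. If $\xi_{n+1}\le(1-\nu_n)\xi_n+o(\nu_n)$, then $\xi_n\to0$.*

In our examples we first prescribe the iterates and then fit a function to them, as is done for nonconvex gradient descent in [14]. The function is a sum of ridge functions along a weakly null sequence. Such sums are a known source of convex functions that are unbounded on a ball [5].

**Lemma 2.4** *Let $w_n\rightharpoonup0$, $z_n\in H$ and $\mu_n>0$, and put $\theta_n=\langle w_n,z_n\rangle$. Assume that $\inf_n\theta_n>0$ and that*
$$\sup_{m\ne n}\langle w_n,z_m\rangle<\theta_n\quad\text{for every }n.$$
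*Then there is a $C^\infty$ convex function $g:H\to[0,\infty)$ such that:*

(i) *$\nabla g(z_n)=\mu_nw_n$ for all $n$;*

(ii) *$g(x)=0$ and $\nabla g(x)=0$ whenever $\langle w_n,x\rangle\le\theta_n/2$ for all $n$;*

(iii) *if $\|w_n\|=1$, $\theta_n\to\rho<\infty$ and $\mu_n\to\infty$, then $\rho(\nabla g)=\rho$.*

*Proof* Choose $\delta_n\in(0,\theta_n/2]$ with $\delta_n\to0$ and $\langle w_n,z_m\rangle\le\theta_n-\delta_n$ for all $m\neq n$. Let $\psi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\phi(\tau)=\int_{-\infty}^\tau\psi$ and
$$g(x)=\sum_n\mu_n\delta_n\,\phi\Big(\frac{\langle w_n,x\rangle-\theta_n}{\delta_n}\Big).$$
The $n$th term and its gradient vanish where $\langle w_n,x\rangle\le\theta_n-\delta_n$. Since $\{w_n\}$ is bounded and weakly null and $\inf_n(\theta_n-\delta_n)>0$, the sum is locally finite. Thus $g$ is convex and $C^\infty$, with
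$$\nabla g(x)=\sum_n\mu_n\,\psi\Big(\frac{\langle w_n,x\rangle-\theta_n}{\delta_n}\Big)w_n.$$
This gives (i) and (ii).

Under the hypotheses of (iii), only finitely many terms are nonzero on $B(0,r)$ when $r<\rho$, so $\nabla g$ is bounded there. Now let $r>\rho$. Every term of $\langle\nabla g(x),x\rangle$ is nonnegative. Hence $\langle\nabla g(rw_n),rw_n\rangle\ge r\mu_n$ for large $n$, and $\nabla g$ is unbounded on $B(0,r)$. $\square$

## 3 Main result

**Definition 3.1** Parameters $\alpha_n,\beta_n\in(0,1)$ and $s_n$ are *admissible* if:

(i) $\bar s\le s_n\le1$ for some $\bar s>0$;

(ii) $\alpha_n/\beta_n\to0$ and $\beta_n^2/\alpha_n\to0$;

(iii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iv) $|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n^2)$.

These are the conditions of [11, Algorithm 3.1], except that we allow $s_n=1$ and omit the requirement $t\alpha_ns_n\le1$. That requirement always holds for large $n$, and for all $n$ when $\omega=\frac12\|\cdot\|^2$. Admissibility implies $\beta_n\to0$ and is preserved when finitely many initial terms are deleted. An admissible choice is
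$$\alpha_n=(n+2)^{-2/3},\qquad\beta_n=(n+2)^{-1/2},\qquad s_n=\tfrac12.\tag{5}$$

Put $\gamma_n=\alpha_n/\beta_n$, and let $y_n$ be the unique zero of $\partial f+A+\gamma_n\nabla\omega$. Equivalently,
$$y_n=\operatorname{prox}_f^{\beta_n}\big(y_n-\alpha_n\nabla\omega(y_n)-\beta_nA(y_n)\big).\tag{6}$$
As in [3, 6, 11], we compare $x_n$ with $y_n$. The following properties of $y_n$ are known, and we include the short proof.

**Lemma 3.1** *For admissible parameters, $y_n\to\bar x$ and $\|y_{n+1}-y_n\|=o(\alpha_n)$.*

*Proof* Monotonicity of $\partial f+A$ gives $\langle\nabla\omega(y_n),y_n-\bar x\rangle\le0$. Hence
$$t\|y_n-\bar x\|^2\le\langle\nabla\omega(\bar x),\bar x-y_n\rangle.$$
So $\{y_n\}$ is bounded, $\gamma_n\nabla\omega(y_n)\to0$, and every weak cluster point of $\{y_n\}$ solves (MVI). By the optimality of $\bar x$, the right-hand side has upper limit at most $0$. Thus $y_n\to\bar x$.

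Monotonicity also gives $\langle\gamma_n\nabla\omega(y_n)-\gamma_{n+1}\nabla\omega(y_{n+1}),y_n-y_{n+1}\rangle\le0$, whence
$$t\|y_{n+1}-y_n\|\le|\gamma_{n+1}/\gamma_n-1|\,\|\nabla\omega(y_{n+1})\|.$$
By (ii) and (iv), both $\alpha_n/\alpha_{n+1}$ and $\beta_n/\beta_{n+1}$ equal $1+o(\alpha_{n+1})$. Therefore $\gamma_{n+1}/\gamma_n=1+o(\alpha_n)$. $\square$

**Remark 3.1** Since $A$ is locally bounded and $y_n\to\bar x$, the sequence $\{A(y_n)\}$ is bounded. This hypothesis of [11, Theorem 3.2] is therefore automatic.

We first study a variant of (1) in which long forward steps are shortened. Capping the length of an explicit step is a standard device; compare the tamed method in [9].

**Algorithm 3.1** Fix admissible parameters, a level $L\in(0,\infty)$ and $x_0\in H$. For $n\ge0$, let $\lambda_n$ be the largest number in $(0,1]$ for which $v_n=\lambda_n\beta_nA(x_n)$ satisfies $\|v_n\|\le(2-s_n)L$. Set
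$$x_{n+1}=(1-s_n)x_n+s_n\operatorname{prox}_f^{\beta_n}\big(x_n-\alpha_n\nabla\omega(x_n)-v_n\big).$$

**Proposition 3.1** *If $L<2\rho(A)$, then Algorithm 3.1 converges strongly to $\bar x$ from every starting point.*

*Proof* Choose $r<\rho(A)$ and $\varepsilon>0$ such that $\delta:=2r-(1+\varepsilon)L>0$. By Lemmas 2.1(ii) and 3.1, there is $M$ such that $\|A(\cdot)\|\le M$ on $B(y_n,r)$ for all large $n$. Below, $n$ is large and the constants $M_i$ do not depend on $n$. Put
$$a_n=x_n-y_n,\qquad D_n=\beta_n(1+\|a_n\|),$$
$$E_n=-2\langle v_n-\beta_nA(y_n),a_n\rangle+\frac{1+\varepsilon}{2-s_n}\|v_n\|^2.$$
We claim that
$$E_n\le M_1D_n^2.\tag{7}$$

Multiplying (3) by $\lambda_n\beta_n\le\beta_n$ gives $\langle v_n,a_n\rangle\ge r\|v_n\|-\beta_nM(\|a_n\|+r)$. Since $\|A(y_n)\|\le M$ and $\|v_n\|\le(2-s_n)L$, it follows that
$$E_n\le-\delta\|v_n\|+M_2D_n.\tag{8}$$
If $\lambda_n<1$, then $\|v_n\|=(2-s_n)L\ge L$, and so
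$$E_n\le-\delta L+M_2D_n\le\frac{M_2^2}{4\delta L}D_n^2.$$
If $\lambda_n=1$ and $E_n>0$, then (8) gives $\|v_n\|\le M_2D_n/\delta$. In this case the first term of $E_n$ is nonpositive by monotonicity, so $E_n\le(1+\varepsilon)M_2^2D_n^2/\delta^2$. This proves (7).

In view of (6), Lemma 2.2 applies with
$$b_n=v_n-\beta_nA(y_n)+\alpha_n\big(\nabla\omega(x_n)-\nabla\omega(y_n)\big).$$
We have $\|b_n-v_n\|\le\beta_nM+\alpha_nL_\omega\|a_n\|$ and $\alpha_n\le\beta_n$. Hence $\|b_n\|^2\le(1+\varepsilon)\|v_n\|^2+M_3D_n^2$. Using the strong monotonicity of $\nabla\omega$ and then (7), we obtain
$$\begin{aligned}\|x_{n+1}-y_n\|^2&\le(1-2ts_n\alpha_n)\|a_n\|^2+s_nE_n+M_3D_n^2\\&\le(1-2t\bar s\alpha_n)\|a_n\|^2+M_4\beta_n^2(1+\|a_n\|^2).\end{aligned}$$
With $\eta_n=\|y_{n+1}-y_n\|$, the triangle inequality gives
$$\|a_{n+1}\|^2\le(1+\eta_n)\|x_{n+1}-y_n\|^2+\eta_n+\eta_n^2.$$
Both $\beta_n^2$ and $\eta_n$ are $o(\alpha_n)$. So, for large $n$,
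$$\|a_{n+1}\|^2\le(1-t\bar s\alpha_n)\|a_n\|^2+o(\alpha_n).$$
Lemma 2.3 yields $a_n\to0$, and hence $x_n\to\bar x$. $\square$

**Theorem 3.1** *Let $\{x_n\}$ satisfy (1) with admissible parameters. If (2) holds, then $x_n\to\bar x$ strongly.*

*Proof* Choose $L$ strictly between the two sides of (2). From some index on, $\{x_n\}$ is a run of Algorithm 3.1 with $\lambda_n=1$. Apply Proposition 3.1 to this tail. $\square$

The next theorem shows that (2) cannot be weakened for any choice of admissible parameters. It is not even enough to stay strictly below the threshold at every late step.

**Theorem 3.2** *Let $\dim H=\infty$, $\rho\in(0,\infty)$ and $\omega=\frac12\|\cdot\|^2$, and fix any admissible parameters. There exist a $C^\infty$ convex function $g$, a closed convex cone $C$ and $x_0\in H$ with the following properties. If $A=\nabla g$ and $f$ is the indicator function of $C$, then $\rho(A)=\rho$ and $\bar x=0$, while the iterates (1) satisfy*
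$$\lim_{n\to\infty}\frac{\beta_n\|A(x_n)\|}{2-s_n}=2\rho,\qquad\|x_n\|\to\infty.$$
*Moreover, $\beta_n\|A(x_n)\|<2(2-s_n)\rho$ for all large $n$.*

*Proof* Replacing $g$ by $\rho^2g(\cdot/\rho)$ and $x_n$ by $\rho x_n$, we may assume $\rho=1$.

*Step 1: the iterates.* Let $\bar\alpha_n=\sup_{j\ge n}\alpha_j$. Define positive numbers $R_n$ by
$$R_0=4,\qquad R_{n+1}^2=\min\Big\{R_n^2+\frac{\bar s^2}{2n+2},\ 16\,\bar\alpha_{n+1}^{-1/2}\Big\}.$$
Then $R_n^2\le16\bar\alpha_n^{-1/2}$ for all $n$, so $\{R_n\}$ is nondecreasing. It tends to infinity, because $\bar\alpha_n\to0$ and the harmonic series diverges. Put
$$\Delta_n=R_{n+1}^2-R_n^2\in[0,\bar s^2/2],\qquad\varepsilon_n=\alpha_nR_n^2.$$
Both sequences tend to $0$. Set
$$\ell_n=\max\{1,2-2\varepsilon_n\},\qquad d_n=\frac{s_n\ell_n^2}{2}-\frac{\Delta_n}{2s_n}.$$
Then $\ell_n\to2$, $\;s_n/4\le d_n\le\ell_n^2/2\le2$, and $d_n=2s_n+o(1)$.

Let $\{e_n\}$ be orthonormal. Define $x_0=R_0e_0$ and
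$$h_n=\frac{d_n}{R_n^2}x_n+\Big(\ell_n^2-\frac{d_n^2}{R_n^2}\Big)^{1/2}e_{n+1},\qquad z_n=x_n-h_n,\qquad x_{n+1}=x_n-s_nh_n.$$
By induction, $x_n\in\operatorname{span}\{e_0,\dots,e_n\}$ and
$$\|x_n\|=R_n,\qquad\|h_n\|=\ell_n,\qquad\langle h_n,x_n\rangle=d_n.$$
The induction step is the identity $R_n^2-2s_nd_n+s_n^2\ell_n^2=R_{n+1}^2$. Note also that $h_n-2e_{n+1}\to0$.

Let $Q_n=\prod_{j<n}(1-s_jd_j/R_j^2)$ and $G_n=R_n^2/Q_n$. These numbers are positive, $Q_n$ is strictly decreasing, and $G_n$ is strictly increasing. The recursion gives $\langle x_m,x_n\rangle=G_mQ_n$ for $m\le n$. Consequently, for every $u\in\operatorname{span}\{x_n,x_{n+1}\}$,
$$\langle u,x_m\rangle=\begin{cases}(G_m/G_n)\,\langle u,x_n\rangle,&m\le n,\\[2pt](Q_m/Q_{n+1})\,\langle u,x_{n+1}\rangle,&m\ge n+1.\end{cases}\tag{9}$$

*Step 2: the cone.* We have $\|z_n\|^2=R_n^2-2d_n+\ell_n^2\ge R_n^2$ and $|\langle h_n,z_n\rangle|=\ell_n^2-d_n\le\ell_n^2$. Let
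$$k_n=h_n-\frac{\langle h_n,z_n\rangle}{\|z_n\|^2}z_n\in\operatorname{span}\{x_n,x_{n+1}\}$$
be the component of $h_n$ orthogonal to $z_n$. Then $\|k_n-h_n\|\le\ell_n^2/R_n\le\ell_n/2$. Hence $k_n-h_n\to0$ and $\frac34\le\|k_n\|^2\le\ell_n^2$. Since $x_n=z_n+h_n$ and $x_{n+1}=z_n+(1-s_n)h_n$,
$$\langle k_n,x_n\rangle=\langle k_n,h_n\rangle=\|k_n\|^2,\qquad\langle k_n,x_{n+1}\rangle=(1-s_n)\|k_n\|^2.\tag{10}$$
Write $z_m=x_m+(x_{m+1}-x_m)/s_m$. Then (9) and (10) give
$$\langle k_n,z_m\rangle=\begin{cases}\dfrac{G_m+(G_{m+1}-G_m)/s_m}{G_n}\,\|k_n\|^2,&m<n,\\[8pt]0,&m=n,\\[2pt]\dfrac{Q_m(1-d_m/R_m^2)}{Q_{n+1}}\,(1-s_n)\|k_n\|^2,&m>n.\end{cases}$$
All these numbers are nonnegative. So every $z_m$ lies in the closed convex cone
$$C=\{x\in H:\langle k_n,x\rangle\ge0\text{ for all }n\}.$$
Since $\langle k_n,x-z_n\rangle\ge0$ for $x\in C$, the projection onto $C$ satisfies
$$P_C(z_n-\tau k_n)=z_n,\qquad\forall\tau\ge0.\tag{11}$$

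*Step 3: the forward steps.* Put
$$\tau_n=1-s_n+\frac{\varepsilon_n}{\|k_n\|^2},\qquad v_n=h_n+\tau_nk_n-\alpha_nx_n\in\operatorname{span}\{x_n,x_{n+1}\}.$$
Then $x_n-\alpha_nx_n-v_n=z_n-\tau_nk_n$, and (11) gives
$$x_{n+1}=(1-s_n)x_n+s_nP_C(x_n-\alpha_nx_n-v_n).\tag{12}$$
By (10),
$$\langle v_n,x_n\rangle=d_n+(1-s_n)\|k_n\|^2>0,\tag{13}$$
$$\langle v_n,h_n\rangle=\ell_n^2+(1-s_n)\|k_n\|^2+\alpha_n(R_n^2-d_n)>0.\tag{14}$$
Furthermore,
$$\|v_n-h_n-(1-s_n)k_n\|\le\varepsilon_n\Big(\frac1{\|k_n\|}+\frac1{R_n}\Big)<2\varepsilon_n.$$
It follows that $v_n-2(2-s_n)e_{n+1}\to0$ and that $\|v_n\|<(2-s_n)(\ell_n+2\varepsilon_n)$. Hence
$$\frac{\|v_n\|}{2-s_n}\to2,\qquad\frac{\|v_n\|}{2-s_n}<2\ \text{ for large }n.\tag{15}$$

*Step 4: the function.* Let $w_n=v_n/\|v_n\|$, so that $w_n\rightharpoonup0$. By (13),
$$\langle v_n,x_n\rangle=2s_n+4(1-s_n)+o(1)=2(2-s_n)+o(1).$$
Thus the numbers $\theta_n=\langle w_n,x_n\rangle$ are positive and tend to $1$.

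For each of the finitely many $m<n$, (9) gives $\langle w_n,x_m\rangle=(G_m/G_n)\theta_n<\theta_n$. For the remaining indices, (9) and (14) give
$$\sup_{m>n}\langle w_n,x_m\rangle\le\max\{0,\langle w_n,x_{n+1}\rangle\}<\theta_n.$$
Apply Lemma 2.4 to the points $x_n$, with $\mu_n=\|v_n\|/\beta_n\to\infty$. We obtain a $C^\infty$ convex function $g$ with
$$\beta_n\nabla g(x_n)=v_n,\qquad\nabla g(0)=0,\qquad\rho(\nabla g)=1.$$
Since $0\in C$, the point $0$ solves (MVI), so $\bar x=0$. Equation (12) is now the iteration (1). The remaining assertions follow from (15) and $\|x_n\|=R_n\to\infty$. $\square$

**Remark 3.2** With the parameters (5), this example satisfies all hypotheses of Proposition 3.1, Theorem 3.2, Corollary 3.1 and Theorem 4.1 of [11], and it contradicts their conclusions.

**Remark 3.3** If $f=0$, then (4) holds with $s^2$ in place of $s/(2-s)$. Replacing $1/(2-s_n)$ by $s_n$ in Algorithm 3.1 and the two convergence proofs then gives convergence of (1) under $\limsup s_n\beta_n\|A(x_n)\|<2\rho(A)$. So for constant $s_n=s<1$, the example in Theorem 3.2 could not be unconstrained.

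The operator in Theorem 3.2 was built for the purpose. To treat an arbitrary operator, we show that it becomes asymptotically radial at the points where it first blows up.

**Lemma 3.2** *Let $\rho=\rho(A)<\infty$, $c\in H$ and $0<N_n\to\infty$. There are an orthonormal sequence $\{e_n\}$ and points $x_n$ such that*
$$x_n-c-\rho e_n\to0,\qquad A(x_n)/N_n-e_n\to0.$$

*Proof* By Lemma 2.1(ii), we may translate and assume $c=0$. Consider any sequence $\{p_j\}$ with $\limsup\|p_j\|\le\rho$ and $\|A(p_j)\|\to\infty$, and put $u_j=A(p_j)/\|A(p_j)\|$. We claim that
$$p_j-\rho u_j\to0,\qquad u_j\rightharpoonup0.\tag{16}$$
Applying (3) with $y=0$ and every $r<\rho$ gives $\liminf\langle u_j,p_j\rangle\ge\rho$. Expanding $\|p_j-\rho u_j\|^2$ then proves the first assertion. For any $y\in H$, monotonicity gives
$$\langle u_j,y\rangle\le\langle u_j,p_j\rangle+\frac{\|A(y)\|\,\|p_j-y\|}{\|A(p_j)\|},$$
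so $\limsup\langle u_j,y\rangle\le\rho$. Applying this to all real multiples of $y$ proves the second assertion.

A sequence $\{p_j\}$ of this kind exists by the definition of $\rho$, and (16) shows that $\langle A(p_j),p_j\rangle\to\infty$. By the Gram–Schmidt process, a weakly null sequence of unit vectors has a subsequence that differs from an orthonormal sequence by a null sequence. After passing to a subsequence and relabeling, we may therefore assume that
$$p_n-\rho e_n\to0,\qquad\langle A(p_n),p_n\rangle\ge\rho N_n,$$
with $\{e_n\}$ orthonormal.

The function $\tau\mapsto\langle A(\tau p_n),p_n\rangle$ is continuous, and its value at $0$ is bounded in $n$. For large $n$ it thus takes the value $\rho N_n$ at some $\tau_n\in[0,1]$. Put $x_n=\tau_np_n$, and choose the finitely many remaining $x_n$ arbitrarily.

Then $\|A(x_n)\|\to\infty$, so (16) applies to $\{x_n\}$. It gives $\|x_n\|\to\rho$, hence $\tau_n\to1$, and therefore
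$$x_n-\rho e_n\to0,\qquad A(x_n)/\|A(x_n)\|-e_n\to0.$$
Finally, $\rho N_n=\langle A(x_n),p_n\rangle=(\rho+o(1))\|A(x_n)\|$. $\square$

**Theorem 3.3** *Let $A:H\to H$ be any hemicontinuous monotone operator with $\rho=\rho(A)<\infty$. Fix $\omega$, points $p,c\in H$, admissible parameters with $\limsup s_n<1$, and a number*
$$K>\limsup_{n\to\infty}\Big(\frac2{s_n}+\frac1{s_{n+1}(1-s_n)}\Big).$$
*Then there are a $C^\infty$ strongly convex function $f$ with $\mathrm{Sol(MVI)}=\{p\}$, an index $n_0$, and a sequence satisfying (1) for all $n\ge n_0$, such that*
$$\beta_n\|A(x_n)\|\to K\rho,\qquad x_n\rightharpoonup c,\qquad\|x_n-c\|\to\rho.$$

*Proof* Take $x_n$ and $e_n$ from Lemma 3.2 with $N_n=K\rho/\beta_n$. The three limits then hold, and it remains to construct $f$. Put
$$\sigma_n=1/s_n,\qquad z_n=x_n+\sigma_n(x_{n+1}-x_n),\qquad f_0(x)=\tfrac12\|x-p\|^2-\langle A(p),x\rangle,$$
$$w_n=x_n-z_n-\alpha_n\nabla\omega(x_n)-\beta_nA(x_n)-\beta_n\nabla f_0(z_n).$$
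The sequences $\{x_n\}$ and $\{z_n\}$ are bounded. Hence $z_n-c-\rho\tilde z_n\to0$ and $w_n-\rho\tilde w_n\to0$, where
$$\tilde z_n=-(\sigma_n-1)e_n+\sigma_ne_{n+1},\qquad\tilde w_n=-(K-\sigma_n)e_n-\sigma_ne_{n+1}.$$
In particular, $w_n\rightharpoonup0$.

For large $n$,
$$\langle\tilde w_n,\tilde z_{n-1}\rangle=-(K-\sigma_n)\sigma_{n-1}\le0,\qquad\langle\tilde w_n,\tilde z_{n+1}\rangle=\sigma_n(\sigma_{n+1}-1)\ge0,$$
and $\langle\tilde w_n,\tilde z_m\rangle=0$ when $|m-n|\ge2$. Moreover,
$$\langle\tilde w_n,\tilde z_n\rangle-\langle\tilde w_n,\tilde z_{n+1}\rangle=(\sigma_n-1)\Big(K-\frac2{s_n}-\frac1{s_{n+1}(1-s_n)}\Big),$$
which is bounded below by a positive constant for large $n$.

The difference $\langle w_n,z_m-c\rangle-\rho^2\langle\tilde w_n,\tilde z_m\rangle$ tends to $0$ as $\min\{m,n\}\to\infty$. So there are $\delta>0$ and $n_0$ such that
$$\langle w_n,z_n-c\rangle\ge\delta+\max\{0,\langle w_n,z_m-c\rangle\}\qquad(m,n\ge n_0,\ m\ne n).$$
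Increasing $n_0$, we also have $\langle w_n,p-c\rangle\le\delta/2$ for $n\ge n_0$.

Apply Lemma 2.4 to the points $z_n-c$, $n\ge n_0$, with $\mu_n=1/\beta_n$, and set $f=f_0+g(\cdot-c)$. By part (ii), $\nabla f(p)=-A(p)$. Since $\nabla f+A$ is strongly monotone, $p$ is the only solution of (MVI). By part (i),
$$\beta_n\nabla f(z_n)=\beta_n\nabla f_0(z_n)+w_n=x_n-\alpha_n\nabla\omega(x_n)-\beta_nA(x_n)-z_n.$$
Thus $z_n$ is the proximal point in (1). As $x_{n+1}=(1-s_n)x_n+s_nz_n$, the proof is complete. $\square$

**Corollary 3.1** *For a hemicontinuous monotone operator $A:H\to H$, the following are equivalent.*

(a) *$A$ is bounded on bounded sets.*

(b) *For all $f$ and $\omega$ satisfying the standing assumptions and all admissible parameters, every sequence (1) with $\{\beta_nA(x_n)\}$ bounded converges strongly to $\bar x$.*

(c) *Statement (b) holds with weak convergence in place of strong convergence.*

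*Proof* Theorem 3.1 with $\rho(A)=\infty$ gives (a) ⇒ (b), and (b) ⇒ (c) is clear. If (a) fails, apply Theorem 3.3 with $c\neq p$ and the parameters (5), and renumber the sequences from $n_0$. This contradicts (c). $\square$

## 4 Application

Let $g:H\to\mathbb R$ be continuous, convex and Gâteaux differentiable. The problem
$$\min_{x\in H}\ f(x)+g(x)\tag{P}$$
is (MVI) with $A=\nabla g$. Here the radius of boundedness can be read from function values:
$$\rho(\nabla g)=\rho_g:=\sup\Big\{r>0:\sup_{B(0,r)}g<\infty\Big\}.$$
Indeed, $g(x)\le g(0)+\langle\nabla g(x),x\rangle$ shows that $\rho(\nabla g)\le\rho_g$. Conversely, $g$ is bounded below on balls, and for $x\in B(0,r)$ and $\delta>0$ convexity gives
$$\delta\|\nabla g(x)\|\le\sup_{B(0,r+\delta)}g-g(x).$$

Condition (2) concerns the computed sequence. For Algorithm 3.1, the corresponding condition can be imposed in advance.

**Theorem 4.1** *Let $\dim H=\infty$ and $\rho,L\in(0,\infty)$. The following are equivalent.*

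(a) *$L<2\rho$.*

(b) *For every solvable problem (P) with $\rho_g=\rho$, every $\omega$ satisfying the standing assumptions, all admissible parameters and every starting point, Algorithm 3.1 with $A=\nabla g$ and level $L$ converges strongly to the minimum like-norm solution.*

*Proof* Proposition 3.1 gives (a) ⇒ (b). If $L\ge2\rho$, the sequence in Theorem 3.2 satisfies $\beta_n\|\nabla g(x_n)\|<(2-s_n)L$ for all large $n$. A tail of that sequence is therefore a divergent run of Algorithm 3.1. $\square$

For example, let $g(x)=\sum_{j\ge1}\xi_j^{2j}$ for $x=(\xi_j)\in\ell^2$. Then $g\le1$ on the unit ball and $g(re_j)=r^{2j}$ on the coordinate axes, so $\rho_g=1$. With the parameters (5), clipping the gradient step at any fixed length less than $3$ gives strong convergence from every starting point, for every $f$ for which (P) is solvable.

## 5 A one-dimensional example

When $\rho(A)=\infty$, condition (2) says that the forward steps are bounded. The next example shows that no bound tending to infinity can replace this, however slowly it grows.

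**Example 5.1** Let $H=\mathbb R$, $f=0$ and $\omega(x)=x^2/2$, with the parameters (5). Given $0<\kappa_n\to\infty$, put
$$R_n=\frac{n+1}{4(n+2)}\inf\{\kappa_j:j\ge\max(0,n-1)\}.$$
Then $R_n$ is positive and increases strictly to infinity, and $4R_{n+1}\le\kappa_n$. Let $A$ be the odd, piecewise linear function determined by $A(0)=0$ and
$$A(R_n)=\frac{(2-\alpha_n)R_n+2R_{n+1}}{\beta_n}.$$
These values are positive and increase with $n$. So $A$ is continuous and monotone, and $\bar x=0$.

The iteration (1) reads $x_{n+1}=x_n-\frac12(\alpha_nx_n+\beta_nA(x_n))$. From $x_0=R_0$ it produces $x_n=(-1)^nR_n$. Thus $\beta_n|A(x_n)|\le\kappa_n$ for all $n$, while $|x_n|\to\infty$.

## 6 Concluding remarks

For admissible parameters, the regularized forward–backward method converges whenever its forward steps eventually stay a fixed amount below $2(2-s_n)\rho(A)$, or stay bounded if $\rho(A)=\infty$. This bound is exact over the class of operators with a given radius of boundedness, and already over smooth convex gradients.

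For an individual operator with $\rho(A)<\infty$, we locate the threshold only up to a factor depending on the relaxation. For $s_n=\frac12$, Theorems 3.1 and 3.3 place it between $3\rho(A)$ and $8\rho(A)$, and Theorem 3.2 shows that the lower value occurs. We do not know whether it equals $3\rho(A)$ for every operator, or whether the failure in Theorem 3.3 occurs for every such operator when $s_n\to1$.
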